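# Augmented Lagrangian method with nonmonotone penalty parameters and infinitely many incomplete iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iteration of a safeguarded Augmented Lagrangian method is incomplete when the box-constraint solver stops before reaching its tolerance. The termination theorem of Birgin and Martínez guarantees approximate optimality if this happens finitely many times. We remove this hypothesis for problems with Lipschitz derivatives on a compact box, without convexity or constraint qualifications. An incomplete iteration is only required to reduce the quadratic penalty function slightly or to take one sufficiently short projected gradient step. After it, the penalty parameter $\rho_k$ must stay above a divergent sequence and may fall by at most $o(1)$. If $\sum\rho_k^{-2}=\infty$, the method finds approximate KKT points or approaches an infeasible point that is approximately stationary for the infeasibility. With the classical undamped multiplier update, the usual multiplier estimates pass the stopping test. With arbitrary safeguarded multipliers, averaging suffices. The series condition is sharp: every admissible penalty sequence that violates it fails on some problem.

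**Key words:** Nonlinear programming, Augmented Lagrangian methods, Penalty parameters, Incomplete iterations.

**AMS Subject Classification:** 90C30, 65K05.

## 1 Introduction

We study the nonlinear programming problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box and $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ have Lipschitz first derivatives on $\Omega$. Write $c=(h,g)$ and $y=(\lambda,\mu)$. For $v\in\mathbb R^{m+p}$, let $v_\oplus$ be obtained by replacing the last $p$ entries of $v$ with their positive parts. The Powell-Hestenes-Rockafellar Augmented Lagrangian and the infeasibility measure are

$$L_\rho(x,y)=f(x)+\frac\rho2\left\|\left(c(x)+y/\rho\right)_\oplus\right\|^2,\qquad \Phi(x)=\frac12\|c(x)_\oplus\|^2. \tag{2}$$

Safeguarded methods such as Algencan [3] compute an approximate stationary point of $L_{\rho_k}(\cdot,\bar y^k)$ on $\Omega$ and then revise $\bar y^k$ and $\rho_k$. Birgin and Martínez [8] allowed $\rho_k$ to decrease and admitted *incomplete* iterations, at which the subproblem tolerance is missed. Their Theorem 2.3 gives approximate stationarity of the Lagrangian provided that finitely many iterations are incomplete. Its bound on the stationarity of $\Phi$ contains the residual left by the solver. Thus, the theorem guarantees neither kind of stationarity if the solver keeps being interrupted, for instance by an iteration limit.

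Later work added complexity bounds [9, 12], scaled subproblem tolerances [7] and growing safeguards [6], still asking the solver to meet a tolerance. The method of Curtis, Jiang and Robinson [10] takes one step per iteration, but changes the multipliers only when feasibility and stationarity targets are met. Methods that change them after every step go back to [5], and Xu [18] proved convergence of such a method for convex problems. For nonconvex constraints, the analyses of single-loop Augmented Lagrangian methods that we know assume regularity of the constraints [2, 14, 15, 19], and some also damp the multiplier update. The closest is [15], which uses the classical update with a fixed penalty parameter.

In this paper every iteration may be incomplete, and no regularity is assumed. When the solver makes insufficient progress, we take one projected gradient step on the subproblem. After incomplete iterations, the penalty parameter is kept above a divergent sequence and is allowed to decrease only gradually. Under these rules, Theorem 2.1 proves termination if $\sum\rho_k^{-2}=\infty$, and Theorem 3.1 shows that this condition cannot be weakened. This makes precise the advice in [8] that the lower bounds on the penalty parameters should grow slowly. To our knowledge, Theorem 2.1 is new even for the simplest iteration it covers, namely one projected gradient step followed by the classical safeguarded update.

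With frozen multipliers, sufficiency would follow from an ordinary descent argument. The difficulty is that a multiplier update may undo all the decrease obtained by a gradient step. We show that it cannot do so persistently. The proof borrows the comparison of consecutive optimality conditions used for splitting methods [13] and the distance estimate of online gradient methods [20].

Section 2 contains the algorithm, its termination theorem and an iteration bound. Section 3 gives the counterexamples, and Section 4 concludes.

**Notation.** Norms are Euclidean and $P_S$ is the projection on $S$. The columns of $\nabla c$ are the gradients of the constraints, and $\nabla L_\rho$ is the gradient with respect to $x$. We write

$$\chi(x,v)=\|P_\Omega(x-v)-x\|,\qquad R(x,y)=\max\{\|h(x)\|,\|\min\{-g(x),\mu\}\|\}.$$

The function $\chi$ is 2-Lipschitz in $x$ and 1-Lipschitz in $v$. For $x\in\Omega$ and $0<s\le1$ it satisfies $\chi(x,sv)\le\chi(x,v)\le\chi(x,sv)/s$.

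## 2 Algorithm

Let $B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ be the safeguarding box and $\beta=\max_{y\in B}\|y\|$. Given a Lipschitz constant $L_c$ of $\nabla c$, define

$$\Gamma=\max_{x\in\Omega}\|\nabla c(x)\|^2+L_c\max_{x\in\Omega}\|c(x)_\oplus\|.$$

Then $\nabla\Phi=\nabla c\;c_\oplus$ is $\Gamma$-Lipschitz and $c$ is $\sqrt\Gamma$-Lipschitz on $\Omega$. Fix $\alpha>0$ such that

$$\alpha\Gamma\le1/2. \tag{3}$$

**Algorithm 2.1**

Let $\{\bar\rho_k\}$ and $\{\omega_k\}$ be positive sequences tending to infinity. Let $\{\varepsilon_k\}$ and $\{\nu_k\}$ be non-negative, with $\nu_k\to0$. Choose $r\in(0,1)$, $\varepsilon_{\rm tol}\ge0$, $x^0\in\Omega$, $\bar y^1\in B$ and $\rho_1>0$. Set $k\leftarrow1$.

**Step 1.** Find $x^k\in\Omega$ satisfying at least one of

$$\chi(x^k,\nabla L_{\rho_k}(x^k,\bar y^k))\le\varepsilon_k, \tag{4}$$

$$f(x^k)+\rho_k\Phi(x^k)\le f(x^{k-1})+\rho_k\Phi(x^{k-1})-\omega_k/\rho_k, \tag{5}$$

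$$x^k=P_\Omega\Big(x^{k-1}-\frac{\alpha}{\rho_k}\nabla L_{\rho_k}(x^{k-1},\bar y^k)\Big). \tag{6}$$

The iteration is *complete* if (4) holds and *incomplete* otherwise. It is a *gradient iteration* if (6) holds.

**Step 2.** Compute

$$y^{k+1}=(\bar y^k+\rho_kc(x^k))_\oplus,\qquad R_k=R(x^k,y^{k+1}). \tag{7}$$

**Step 3.** The iteration is *successful* if it is complete and either $k=1$ or

$$R_k\le\max\{rR_{k-1},\varepsilon_{\rm tol}\}. \tag{8}$$

In this case, choose any $\rho_{k+1}>0$. Otherwise, choose

$$\rho_{k+1}\ge\bar\rho_{k+1}. \tag{9}$$

If the iteration is incomplete, require also

$$\rho_{k+1}\ge\rho_k-\nu_k. \tag{10}$$

**Step 4.** Choose $\bar y^{k+1}\in B$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark.** Any solver may be called at Step 1 and interrupted at any moment. Its output is kept if it satisfies (4) or (5), and otherwise (6) is used. If finitely many iterations are incomplete and $\varepsilon_k\to0$, the method eventually coincides with Algorithm 2.1 or 2.2 of [8], up to the choice of norms and scaling matrices. The classical choice at Step 4, used in Algorithm 2.3 of [8], is

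$$\bar y^{k+1}=P_B(\bar y^k+\rho_kc(x^k)). \tag{11}$$

The stopping test for $x^k$, with a multiplier $y$, is

$$R(x^k,y)\le\varepsilon_{\rm feas},\qquad \chi(x^k,\nabla f(x^k)+\nabla c(x^k)y)\le\varepsilon_{\rm opt}. \tag{12}$$

Besides $y^{k+1}$, we consider the moving average of length $W$,

$$\hat y^k=\frac1W\sum_{j=k-W+1}^k w^j,\qquad\text{where}\quad w^j=(\bar y^j+\rho_jc(x^{j-1}))_\oplus. \tag{13}$$

Note that $\nabla f(x^k)+\nabla c(x^k)y^{k+1}=\nabla L_{\rho_k}(x^k,\bar y^k)$. Since $\mu_j^{k+1}>0$ implies $-g_j(x^k)<\bar\mu_j^k/\rho_k$, we also have

$$R_k\le\|c(x^k)_\oplus\|+\beta/\rho_k. \tag{14}$$

When only finitely many iterations are complete, we will require

$$\sum_{k=1}^\infty\rho_k^{-2}=\infty. \tag{15}$$

This is under the user's control. For example, it is enough to take $\bar\rho_k\le\sqrt k$ and to choose $\rho_{k+1}\le\max\{\rho_k,\sqrt{k+1}\}$ after each incomplete iteration.

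In this section, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$, $\beta$, bounds for $|f|$, $\|\nabla f\|$, $\|c\|$, $\|\nabla c\|$ on $\Omega$, and the Lipschitz constants $L_f$, $L_c$ of the derivatives. We write

$$F_k=\Phi+f/\rho_k,\qquad d^k=x^k-x^{k-1},\qquad z^k=w^k-\rho_kc(x^{k-1})_\oplus,$$

so that $\|z^k\|\le\beta$. We begin with the effect of one gradient iteration.

**Lemma 2.1.** *If $k$ is a gradient iteration and $\rho_k\ge\max\{1,\alpha,2\alpha L_f\}$, then*

$$F_k(x^k)-F_k(x^{k-1})\le-\frac{\|d^k\|^2}{2\alpha}-\frac{(z^k)^T\nabla c(x^{k-1})^Td^k}{\rho_k}\le-\frac{\|d^k\|^2}{4\alpha}+\frac{\beta^2}{\rho_k^2} \tag{16}$$

*and*

$$\chi(x^k,\nabla L_{\rho_k}(x^k,\bar y^k))\le C\rho_k\|d^k\|. \tag{17}$$

*Proof.* We have

$$\nabla L_{\rho_k}(x^{k-1},\bar y^k)/\rho_k=\nabla F_k(x^{k-1})+\nabla c(x^{k-1})z^k/\rho_k.$$

By (6), the inner product of this vector with $d^k$ is at most $-\|d^k\|^2/\alpha$. Since $\nabla F_k$ is $(1/\alpha)$-Lipschitz, the first inequality in (16) follows. The second follows from Young's inequality and (3).

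Moreover, $\chi(x^{k-1},\nabla L_{\rho_k}(x^{k-1},\bar y^k))\le\rho_k\|d^k\|/\alpha$, and $\nabla L_{\rho_k}(\cdot,\bar y^k)$ is $C\rho_k$-Lipschitz. This gives (17). □

The next three lemmas treat the following situation, in which $\rho_k\to\infty$ by (9).

**Assumption A.** Only finitely many iterations are complete, and (15) holds.

**Lemma 2.2.** *Under Assumption A, some limit point $x^*$ of $\{x^k\}$ satisfies $\chi(x^*,\nabla\Phi(x^*))=0$.*

*Proof.* Adding a constant to $f$, assume that $f\ge0$ on $\Omega$. Put $Q_k=F_k(x^k)\ge0$. By (10), for large $k$,

$$1/\rho_k-1/\rho_{k-1}\le\nu_{k-1}/\rho_k^2. \tag{18}$$

Therefore,

$$Q_k-Q_{k-1}\le F_k(x^k)-F_k(x^{k-1})+C\nu_{k-1}/\rho_k^2. \tag{19}$$

Suppose that no limit point is stationary for $\Phi$. By compactness, $\chi(x^{k-1},\alpha\nabla\Phi(x^{k-1}))$ is eventually bounded away from zero. At a gradient iteration, this quantity differs from $\|d^k\|$ by $O(1/\rho_k)$. Hence (5), (16) and (19) give $Q_k-Q_{k-1}\le-\rho_k^{-2}$ for all large $k$. This contradicts (15). □

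Optimality cannot be deduced in the same way, because the term $\beta^2/\rho_k^2$ in (16) has the same order as the decrease that we need. We therefore examine several iterations together. Given integers $t,W\ge1$, write

$$\rho=\rho_t,\qquad x_i=x^{t+i},\qquad \xi_i=\rho(x_i-x_{i-1}),\qquad E_i=\rho^2[F_t(x_i)-F_t(x_0)].$$

We call $(t,W)$ a *$(\delta,\zeta)$-block* if $t+1,\dots,t+W+1$ are gradient iterations and

$$1/\rho\le\delta,\qquad\|c(x_i)_\oplus\|\le\delta,\qquad|\rho_{t+i}-\rho|\le\zeta,\qquad i=0,\dots,W+1.$$

**Lemma 2.3.** *Suppose that Assumption A holds and $\liminf\Phi(x^k)=0$. Fix $W$. There is an infinite set $K$ such that, as $t\to\infty$ in $K$, the pair $(t,W)$ is a $(\delta,\zeta)$-block with $\delta,\zeta\to0$, and*

$$E_i\ge-2,\qquad\|\xi_i\|^2\le4\alpha(2+i\beta^2)+o(1),\qquad i=1,\dots,W+1. \tag{20}$$

*Proof.* Let $N=W+1$ and take $f\ge0$ and $Q_k$ as above. By (10), for large $t$ we have $\rho_k\ge\rho_t/2$ whenever $t\le k\le t+N$.

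For an integer $M\ge1$, put $Q_k^M=Q_k+M/\rho_k$. We claim that there are arbitrarily large $t$ such that

$$Q^M_t\le1/M\qquad\text{and}\qquad Q^M_{t+i}\ge Q^M_t-\rho_t^{-2},\quad i=1,\dots,N. \tag{21}$$

Suppose otherwise. Since $\liminf Q_k^M=0$, we can start from a large $t_0$ with $Q^M_{t_0}\le1/M$ and successively find $t_{j+1}\in(t_j,t_j+N]$ with $Q^M_{t_{j+1}}<Q^M_{t_j}-\rho_{t_j}^{-2}$. Then

$$\sum_{k\ge t_0}\rho_k^{-2}\le4N\sum_j\rho_{t_j}^{-2}\le 4N/M,$$

contrary to (15). The claim is proved.

Choose an increasing sequence $t=t(M)$ satisfying (21). By (5), (16), (18) and (19), we may take $t(M)$ so large that, for $i=1,\dots,N$,

$$Q_{t+i}-Q_t\le\frac{4N(\beta^2+1)}{\rho^2},\qquad\frac1{\rho_{t+i}}-\frac1\rho\le\frac1{M^2\rho^2}.$$

The first inequality and (21) give

$$\frac1{\rho_{t+i}}-\frac1\rho\ge-\frac{1+4N(\beta^2+1)}{M\rho^2}.$$

Thus, as $M\to\infty$, we have $1/\rho_{t+i}-1/\rho=o(\rho^{-2})$ and so $\rho_{t+i}-\rho\to0$. Furthermore, for large $M$,

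$$E_i=\rho^2(Q^M_{t+i}-Q^M_t)-\rho^2\Big(\frac1{\rho_{t+i}}-\frac1\rho\Big)(f(x_i)+M)\ge-1-\frac{C+M}{M^2}\ge-2.$$

Now $\rho^2(F_{t+i}-F_t)\to0$ uniformly on $\Omega$. If $t+i$ is a gradient iteration, (16) gives

$$E_i-E_{i-1}\le-\|\xi_i\|^2/(4\alpha)+\beta^2+o(1).$$

If it satisfies (5), then $E_i-E_{i-1}\le-\omega_{t+i}/2$ for large $M$. Since $E_0=0$, $E_i\ge-2$ and $\omega_k\to\infty$, the latter case is eventually impossible. Summing the displayed inequalities proves (20). Finally, $\Phi(x_0)\le1/M$ and $x_i-x_0\to0$, so $c(x_i)_\oplus\to0$. □

In these blocks the scaled displacement after $i$ steps is at most of order $\sqrt i$, however the multipliers are chosen.

**Lemma 2.4.** *As $t\to\infty$ in the set $K$ of Lemma 2.3,*

$$\rho^2\|x_i-x_0\|^2\le2\alpha(2+\beta^2)\,i+o(1),\qquad i=1,\dots,W. \tag{22}$$

*Proof.* Let $\psi(v)=\frac12\|v_\oplus\|^2$. For $\bar y\in B$, $w=(\bar y+v)_\oplus$ and arbitrary $v',v''$, we first show that

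$$w^T(v'-v'')\ge\psi(v')-\psi(v'')-\beta^2-\|v'-v\|^2. \tag{23}$$

We have $w^Tv=\|w\|^2-w^T\bar y$ and $w^Tv''\le\frac12\|w\|^2+\psi(v'')$. Since $\|w-\bar y\|\ge\|v_\oplus\|$,

$$w^T(v-v'')\ge\tfrac12\|w-\bar y\|^2-\tfrac12\|\bar y\|^2-\psi(v'')\ge\psi(v)-\psi(v'')-\tfrac12\beta^2.$$

Since $\nabla\psi(v)=v_\oplus$ is 1-Lipschitz and $\|w-v_\oplus\|\le\beta$,

$$w^T(v'-v)\ge\psi(v')-\psi(v)-\tfrac12\|v'-v\|^2-\beta\|v'-v\|.$$

Adding these inequalities and using Young's inequality proves (23).

Let $k=t+i$. By (6),

$$\Big(\frac{\rho_k}\alpha d^k+\nabla f(x^{k-1})+\nabla c(x^{k-1})w^k\Big)^T(x^k-x^t)\le0.$$

We multiply by $\rho_k$ and replace the linear terms with differences of function values. By (20), the diameter of $\{x_0,\dots,x_W\}$ is at most a fixed multiple of $1/\rho$, while $\|w^k\|=o(\rho)$. So the Taylor errors are $o(1)$. Applying (23) with $v=\rho_kc(x^{k-1})$, $v'=\rho_kc(x^k)$ and $v''=\rho_kc(x^t)$, we obtain

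$$\frac{\rho_k^2}\alpha(d^k)^T(x^k-x^t)\le-\rho_k^2[F_k(x^k)-F_k(x^t)]+\beta^2+\Gamma\rho_k^2\|d^k\|^2+o(1).$$

The first term on the right is at most $2+o(1)$, by (20) and $\zeta\to0$. Also,

$$2(d^k)^T(x^k-x^t)=\|x_i-x_0\|^2-\|x_{i-1}-x_0\|^2+\|d^k\|^2.$$

By (3), the terms in $\|d^k\|^2$ may be dropped. Summation gives (22). □

To avoid averaging, we need to show that individual steps become small. The following property of the update (11) is the key.

**Lemma 2.5.** *Let $\bar y^-\in B$ and $v,v'\in\mathbb R^{m+p}$. Define*

$$\bar y=P_B(\bar y^-+v),\quad\bar y'=P_B(\bar y+v'),\quad w=(\bar y+v)_\oplus,\quad w'=(\bar y'+v')_\oplus.$$

*Obtain $b$ from $\bar y-\bar y^-$ by setting to zero each entry $j>m$ for which $w_j=0$. Obtain $b'$ from $\bar y'-\bar y$ and $w'$ in the same way. Put $a=v'-v$ and $s=w'-w-b'$. Then*

$$a^T(b+s)\ge\tfrac12\left(\|b'\|^2-\|b\|^2+\|s\|^2\right) \tag{24}$$

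*and*

$$-(w-v_\oplus)^Ta\le(\beta+\|a\|)\|s\|. \tag{25}$$

*Proof.* We work with one entry and omit its index. Let $z=w-v_\oplus$, so that $|z|\le|\bar y|$. It suffices to prove the scalar version of (24) and $-za\le(|\bar y|+|a|)|s|$. For an inequality constraint, note that $w>0$ implies $\bar y^-+v\ge0$, and hence $b\le v$. Likewise, $w'>0$ implies $\bar y+v'\ge0$.

1. *Equality constraint, or inequality constraint with $w,w'>0$.* Here $s=a$. Nonexpansiveness of the projection gives $|b'|\le|b+a|$, which is equivalent to (24). Also $-za\le|\bar y||s|$.

2. *Inequality constraint with $w=w'=0$.* Here $b=b'=s=z=0$.

3. *Inequality constraint with $w=0<w'$.* Here $b=z=0$ and $s=\bar y+v'$. Since $v\le-\bar y$, we have $a\ge s$. If $v'\ge0$, then $0\le b'\le v'\le s$. If $v'<0$, then $b'=v'$ and $s=\bar y'>-v'$. In both cases $|b'|\le s$. Therefore $as\ge s^2\ge\frac12(b'^2+s^2)$.

4. *Inequality constraint with $w>0=w'$.* Here $b'=0$ and $s=-w$. From $\bar y'+v'\le0$ we get $v'\le0$, then $\bar y'\ge\bar y+v'$, and so $v'\le-\bar y/2$. Consequently,
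$$-a\ge v+\bar y/2=(w+v)/2\ge(w+b)/2.$$
Since $w-b\ge\bar y\ge0$, it follows that $a(b-w)\ge\frac12(w^2-b^2)$, which is (24). Finally, $0\le z\le w=|s|$ gives $-za\le|a||s|$.

This covers all the cases. □

For a block $(t,W)$, we define

$$v_i=\rho_{t+i}c(x_i),\quad a_i=v_i-v_{i-1},\quad w_i=(\bar y^{t+i+1}+v_i)_\oplus,\quad z_i=w_i-(v_i)_\oplus,\quad X=\sum_{i=1}^W\|\xi_i\|^2.$$

**Lemma 2.6.** *There is $\kappa_0>0$, depending on the same quantities as $C$, such that every $(\delta,\zeta)$-block with $\delta+\zeta\le\kappa_0$ satisfies*

$$\frac X{3\alpha}\le-E_W-\sum_{i=1}^Wz_{i-1}^Ta_i+C\zeta W. \tag{26}$$

*If, in addition, (11) is used at iterations $t,\dots,t+W$, then, with $D=1+\|\xi_1\|$,*

$$X\le C\left[\max\{-E_W,0\}+D^2+D\sqrt W+(\delta+\sqrt\zeta)W\right]. \tag{27}$$

*Proof.* Take $\kappa_0\le1/2$ small enough for Lemma 2.1 to apply throughout the block. For $i=0,\dots,W$, write $x_{i+1}=P_\Omega(x_i-\alpha G_i/\rho)$, where

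$$G_i=\frac\rho{\rho_{t+i+1}}\nabla L_{\rho_{t+i+1}}(x_i,\bar y^{t+i+1})=\nabla f(x_i)+\nabla c(x_i)w_i+O(\zeta).$$

Since $\delta\rho\ge1$, we have $\|w_i\|\le C\delta\rho$ and $\|\xi_{i+1}\|\le\alpha\|G_i\|\le C\delta\rho$. By Taylor's formula,

$$a_i=\nabla c(x_j)^T\xi_i+O(\|\xi_i\|^2/\rho+\zeta),\qquad j\in\{i-1,i\}. \tag{28}$$

Also, $\|a_i\|\le\sqrt\Gamma\|\xi_i\|+C\zeta$, $z^{t+i}=z_{i-1}+O(\zeta)$ and $\rho^2(F_{t+i}-F_t)=O(\zeta)$. Thus, the first inequality in (16) yields

$$E_i-E_{i-1}\le-\frac{\|\xi_i\|^2}{2\alpha}-z_{i-1}^Ta_i+C(\delta+\zeta)\|\xi_i\|^2+C\zeta.$$

Summation proves (26) if $\kappa_0$ is small.

Assume now that (11) is used. Let $b_i$ be $\bar y^{t+i+1}-\bar y^{t+i}$ with the entries $j>m$ such that $(w_i)_j=0$ set to zero. Put $s_i=w_i-w_{i-1}-b_i$. For $1\le i\le W$, Lemma 2.5 applies with $(a,b,b',s)=(a_i,b_{i-1},b_i,s_i)$. Define

$$e_i=(\delta+\zeta)(\|\xi_i\|^2+\|\xi_{i+1}\|^2)+\zeta.$$

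The projection inequalities at $x_i$ and $x_{i+1}$ give

$$(\xi_i/\alpha+G_{i-1})^T\xi_{i+1}\ge0\ge(\xi_{i+1}/\alpha+G_i)^T\xi_{i+1}. \tag{29}$$

Moreover,

$$G_i-G_{i-1}=\nabla c(x_i)(b_i+s_i)+O(\delta\|\xi_i\|+\zeta),$$

and $\|b_i+s_i\|=\|w_i-w_{i-1}\|\le C(1+\|\xi_i\|)\le C\delta\rho$. Hence (28) and (29) imply

$$\frac{\|\xi_{i+1}\|^2-\|\xi_i\|^2+\|\xi_{i+1}-\xi_i\|^2}{2\alpha}+a_{i+1}^T(b_i+s_i)\le Ce_i. \tag{30}$$

By Young's inequality and (24),

$$\begin{aligned}a_{i+1}^Ts_i&\ge a_i^Ts_i-\|a_{i+1}-a_i\|^2-\tfrac14\|s_i\|^2\\&\ge-a_i^Tb_{i-1}+\tfrac12\|b_i\|^2-\tfrac12\|b_{i-1}\|^2+\tfrac14\|s_i\|^2-\|a_{i+1}-a_i\|^2.\end{aligned}$$

Expanding both $a_i$ and $a_{i+1}$ at $x_i$ by (28), and using (3), we get

$$\|a_{i+1}-a_i\|^2\le\|\xi_{i+1}-\xi_i\|^2/(2\alpha)+Ce_i.$$

Substitution in (30) gives

$$H_{i+1}-H_i+\tfrac14\|s_i\|^2\le Ce_i,\qquad\text{where}\quad H_i=\frac{\|\xi_i\|^2}{2\alpha}+a_i^Tb_{i-1}+\tfrac12\|b_{i-1}\|^2.$$

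Since $\|b_i\|\le2\beta$, we have $H_1\le CD^2$ and $H_{W+1}\ge\|\xi_{W+1}\|^2/(4\alpha)-C$. For small $\kappa_0$, the latter bound absorbs the term of $e_W$ that involves $\xi_{W+1}$. Therefore,

$$Z:=\sum_{i=1}^W\|s_i\|^2\le C\left[D^2+(\delta+\zeta)X+\zeta W\right].$$

By (25), (26) and the Cauchy-Schwarz inequality,

$$\frac X{3\alpha}\le-E_W+C\big(\sqrt W+\sqrt X\big)\Big(D+\sqrt{(\delta+\zeta)X}+\sqrt{\zeta W}\Big)+C\zeta W.$$

For small $\kappa_0$, the term $C\sqrt{\delta+\zeta}\,X$ is absorbed by the left-hand side. Applying Young's inequality to the other terms that contain $\sqrt X$, we obtain (27). □

We can now prove termination with no restriction on the number of incomplete iterations.

**Theorem 2.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1, with $\alpha$ satisfying (3). If only finitely many iterations are complete, assume (15). Let $\varepsilon_{\rm feas},\varepsilon_{\rm opt}>0$ satisfy $\varepsilon_{\rm tol}\le\varepsilon_{\rm feas}$ and $\varepsilon_k\le\varepsilon_{\rm opt}$ for large $k$. Then either $\{x^k\}$ has a limit point $x^*$ such that*

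$$\Phi(x^*)>0\qquad\text{and}\qquad\chi(x^*,\nabla\Phi(x^*))\le\limsup_{k\to\infty}\varepsilon_k, \tag{31}$$

*or all the following statements hold.*

1. *If (11) is used at every incomplete iteration, then (12) holds with $y=y^{k+1}$ for infinitely many $k$.*

2. *The same conclusion holds if the incomplete iterations with $\bar y^{k+1}\ne\bar y^k$ are finitely many, or if the gaps between them tend to infinity.*

3. *For arbitrary choices at Step 4 and any integer $W>2(2+\beta^2)/(\alpha\varepsilon_{\rm opt}^2)$, there are infinitely many $k$ at which (12) holds with $y=y^{k+1}$ or with $y=\hat y^k$.*

*Proof.* Suppose first that infinitely many iterations are complete. Here we use the arguments of [8].

If all late iterations are successful, (4) and (8) give (12) with $y=y^{k+1}$ for all large $k$. Otherwise, infinitely many complete iterations immediately follow an unsuccessful one. Along them, $\rho_k\to\infty$ by (9), and we may assume that $x^k\to x^*$. If $x^*$ is feasible, (4) and (14) give (12). If it is infeasible, we use

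$$\chi(x^k,\nabla L_{\rho_k}(x^k,\bar y^k)/\rho_k)\le\varepsilon_k$$

and take limits to obtain (31).

From now on, Assumption A holds. If $\liminf\Phi(x^k)>0$, Lemma 2.2 gives (31). So assume that $\liminf\Phi(x^k)=0$. For fixed $W$, we take limits along the set $K$ of Lemma 2.3. Recall that $C$ does not depend on $W$.

Under the hypothesis of statement 1, (20) and (27) give

$$X\le C\sqrt W+o(1). \tag{32}$$

Let us show that (32) also holds under the hypothesis of statement 2. For $\bar y\in B$, the function $\Theta_{\bar y}(v)=\psi(\bar y+v)-\psi(v)$ has gradient $(\bar y+v)_\oplus-v_\oplus$. This gradient is 1-Lipschitz and bounded by $\beta$. Taking $\bar y=\bar y^{t+i}$, we obtain

$$-z_{i-1}^Ta_i\le\Theta_{\bar y}(v_{i-1})-\Theta_{\bar y}(v_i)+\tfrac12\|a_i\|^2.$$

For large $t$, the multiplier changes at most once in the block. Thus, by (3) and (22),

$$-\sum_{i=1}^Wz_{i-1}^Ta_i\le3\beta\max_{i\le W}\|v_i-v_0\|+\frac X{4\alpha}+o(1)\le C\sqrt W+\frac X{4\alpha}+o(1).$$

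Together with (20) and (26), this proves (32).

By (17) and (32), each block contains an iteration $k$ such that

$$\chi(x^k,\nabla L_{\rho_k}(x^k,\bar y^k))\le CW^{-1/4}+o(1).$$

At these iterations $R_k\to0$, by (14). Choosing $W$ with $CW^{-1/4}<\varepsilon_{\rm opt}$ proves statements 1 and 2.

For statement 3, let $k=t+W$. By (6), for $j=t+1,\dots,k$ there is a vector $n^j$, normal to $\Omega$ at $x^j$, such that

$$\nabla f(x^{j-1})+\nabla c(x^{j-1})w^j+n^j=-\rho_jd^j/\alpha.$$

Let $\bar n$ be the average of these normals. Since $\rho\|x^{j-1}-x^k\|$ is bounded and $\|w^j\|=o(\rho)$, averaging gives

$$\nabla f(x^k)+\nabla c(x^k)\hat y^k+\bar n=-\frac{\rho(x_W-x_0)}{\alpha W}+o(1).$$

If an entry of $\bar n$ is positive, some $x^j$ attains the corresponding upper bound, so $x^k$ is within $o(1)$ of that bound. The same argument applies to negative entries and lower bounds. Hence $\chi(x^k,-\bar n)\to0$, and (22) yields

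$$\chi(x^k,\nabla f(x^k)+\nabla c(x^k)\hat y^k)\le\sqrt{\frac{2(2+\beta^2)}{\alpha W}}+o(1).$$

Finally, $\hat\mu^k_l>0$ implies $g_l(x^{j-1})>-\mu_{\max}/\rho_j$ for some $j$ in the block, and hence $g_l(x^k)\ge-o(1)$. Since $c(x^k)_\oplus\to0$, we have $R(x^k,\hat y^k)\to0$. Thus (12) holds for all large $t\in K$. □

Suppose that $\varepsilon_k\to0$ and $\varepsilon_{\rm tol}=0$. Letting the tolerances tend to zero in statement 3, we see that some limit point is either an infeasible stationary point of $\Phi$ or an approximate KKT point in the sense of [4]. This holds for every choice of safeguarded multipliers.

Statement 2 covers a projected gradient solver that takes $N_j$ steps on the $j$-th subproblem, if each step is counted as an iteration. The budgets $N_j$ may tend to infinity arbitrarily slowly. If that subproblem has penalty parameter $\rho_{(j)}$, condition (15) reads $\sum_jN_j/\rho_{(j)}^2=\infty$.

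Lemma 2.6 also gives an iteration bound when the penalty parameter is fixed according to the tolerances.

**Theorem 2.2.** *Assume (3). There are $C_0,\varepsilon_0>0$, depending on the same quantities as $C$, with the following property. Let $\varepsilon\in(0,\varepsilon_0]$ and $\theta\in(0,1]$, and iterate (6), (7) and (11) with $\rho_k=\rho=C_0/(\theta\varepsilon^2)$. Then some $k\le C\theta^{-2}\varepsilon^{-4}$ satisfies either*

$$\|c(x^k)_\oplus\|>\varepsilon^2\quad\text{and}\quad\chi(x^k,\nabla\Phi(x^k))\le\theta\|c(x^k)_\oplus\|, \tag{33}$$

*or*

$$R_k\le C\varepsilon^2\quad\text{and}\quad\chi(x^k,\nabla f(x^k)+\nabla c(x^k)y^{k+1})\le C\varepsilon. \tag{34}$$

*Proof.* Formula (6) is a projected gradient step on $\Phi$ with stepsize $\alpha$ and gradient error $O(1/\rho)$. Therefore,

$$\Phi(x^k)\le\Phi(x^{k-1})-\frac{\|d^k\|^2}{2\alpha}+\frac C{\rho^2},\qquad\chi(x^{k-1},\nabla\Phi(x^{k-1}))\le C(\|d^k\|+1/\rho).$$

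So there are $\kappa\in(0,1)$ and $C_1$, independent of $C_0$, such that

$$\Phi(x^k)\le\Phi(x^{k-1})-\kappa\,\chi(x^{k-1},\nabla\Phi(x^{k-1}))^2+C_1/\rho^2.$$

Take $C_0=\max\{1,\sqrt{2C_1/\kappa}\}$, and suppose that (33) fails throughout the stated range of $k\ge 0$. Distinguishing whether $\|c(x^{k-1})_\oplus\|$ exceeds $\varepsilon^2$ or not, we find that

$$\Phi(x^k)\le\max\{(1-\kappa\theta^2)\Phi(x^{k-1}),\varepsilon^4\}.$$

Thus $\Phi(x^k)\le\varepsilon^4$ from some index $t$ onwards, with $1\le t\le C\theta^{-2}\log(1/\varepsilon)$.

Let $W=\lceil\rho^2\rceil$. Then $(t,W)$ is a $(2\varepsilon^2,0)$-block, and Lemma 2.6 applies if $2\varepsilon_0^2\le\kappa_0$. We have $-E_W\le\rho^2\varepsilon^4+C\rho$ and $D\le C\rho\varepsilon^2$. Hence (27) gives $X/W\le C\varepsilon^2$. Some $\xi_i$ therefore has norm at most $C\varepsilon$, and (34) follows from (14) and (17). □

We do not claim that this bound is optimal. Under regularity assumptions, other methods attain better orders, as discussed in [14].

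## 3 Counterexamples

### 3.1 Growth of the penalty parameters

When all iterations are incomplete, (9) and (10) hold for some $\{\bar\rho_k\}$ and $\{\nu_k\}$ exactly when

$$\rho_k\to\infty\qquad\text{and}\qquad\liminf_{k\to\infty}(\rho_{k+1}-\rho_k)\ge0. \tag{35}$$

Since the stepsizes are $\alpha/\rho_k$, one might expect $\sum1/\rho_k=\infty$ to suffice for termination. In fact, (15) is necessary for every sequence of this class. The construction adapts the ideas of spiraling gradient trajectories [1] and of Whitney's example [17].

We use the Whitney-Glaeser extension theorem [11, 16]. Suppose that $\varphi:\mathcal E\to\mathbb R$ and $G:\mathcal E\to\mathbb R^n$, with $\mathcal E\subset\mathbb R^n$, satisfy

$$|\varphi(x')-\varphi(x)-G(x)^T(x'-x)|\le M\|x'-x\|^2,\qquad\|G(x')-G(x)\|\le M\|x'-x\| \tag{36}$$

for all $x,x'\in\mathcal E$. Then $\varphi$ has a differentiable extension to $\mathbb R^n$ whose gradient equals $G$ on $\mathcal E$ and is $C_nM$-Lipschitz, where $C_n$ depends only on $n$.

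**Theorem 3.1.** *Let $\{\rho_k\}$ be a positive sequence satisfying (35) and $\sum\rho_k^{-2}<\infty$. Let $\alpha>0$ and $\lambda_{\min}\le\lambda_{\max}$ be given. There are a feasible problem (1), with $n=14$, $m=1$ and $p=0$, for which (3) holds, and initial values $x^0,\bar y^1$ with the following property. The sequence generated by (6), (7) and (11) satisfies $h(x^k)\to0$ and*

$$\liminf_{k\to\infty}\chi(x^k,\nabla f(x^k)+\nabla h(x^k)y^{k+1})\ge\min\{2,1/(2\alpha)\}. \tag{37}$$

*The same bound holds with $\hat y^k$ in place of $y^{k+1}$, for every $W$.*

*Proof.* In this proof, $C$ denotes absolute constants and $\asymp$ denotes equality up to such constants. The symbols introduced below are local to the proof.

*Step lengths.* Choose $k_0$ such that $\rho_{k+1}\ge\rho_k-1$ for $k\ge k_0$. Put $\hat\sigma_k=\rho_{k_0}$ for $0\le k\le k_0$, and $\hat\sigma_{k+1}=\min\{\rho_{k+1},\hat\sigma_k+1\}$ afterwards. Then $|\hat\sigma_{k+1}-\hat\sigma_k|\le1$. Checking the two cases of the minimum shows that

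$$\hat\sigma_{k+1}^{-2}\le\hat\sigma_k^{-1}-\hat\sigma_{k+1}^{-1}+2\rho_{k+1}^{-2},\qquad k\ge k_0.$$

Hence $\sum\hat\sigma_k^{-2}<\infty$. For a large number $S$, define

$$\sigma_k=\hat\sigma_k+S,\qquad\tau_k=1/\sigma_k,\qquad t_k=\sum_{j<k}\tau_j,\qquad e_k=\Big(\sum_{j\ge k}\tau_j^2\Big)^{1/2}.$$

We have $e_0\to0$ as $S\to\infty$, so we may assume $e_0<1$. Since $\sigma_{k+j}\le\sigma_k+j$,

$$e_k^2\ge\tau_k. \tag{38}$$

*The curve.* Identify the hexadecimal digits with the points of $\{0,2\}^4$. For $a\in[0,1)$ with digits $a_1,a_2,\dots$, put $A(a)=\sum_i3^{-i}a_i\in[0,1]^4$. If $a$ and $a'$ first differ in digit $i$, then $|a-a'|\le16^{1-i}$ and $\|A(a)-A(a')\|\ge3^{-i}$. Thus,

$$\|A(a)-A(a')\|^2\ge|a-a'|/16. \tag{39}$$

For an integer $N$, let $k(N)$ be the first $k\ge0$ with $t_k\ge N$. It exists because $\sum\tau_k=\infty$. Define

$$\gamma(t)=(\cos t,\sin t,\gamma_0(t),\gamma_1(t),\gamma_2(t))\in[-1,1]^{14}$$

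as follows. For $N\equiv q\pmod3$, the component $\gamma_q$ equals $A(e_{k(N)})$ on $[N,N+2]$. On $[N+2,N+3]$ it moves along a segment to its next value, with profile $3s^2-2s^3$, $0\le s\le1$.

The derivative $\gamma'$ is bounded and Lipschitz, with absolute constants. The first two coordinates give

$$\|\gamma(t)-\gamma(t')\|\ge|t-t'|/2\quad\text{if }|t-t'|\le3. \tag{40}$$

At any time at most one $\gamma_q$ is moving. So, given two times, some $\gamma_q$ is at rest at both.

*Interpolation data.* Put

$$x^k=\gamma(t_k),\qquad\Delta_k=x^{k+1}-x^k,\qquad\varphi_k=\Big(2\sum_{j\ge k}\|\Delta_j\|^2\Big)^{1/2},\qquad G_k=-\Delta_k/\varphi_k.$$

Then $\|\Delta_k\|\asymp\tau_k$ and $\varphi_k\asymp e_k$. By (38), $\|G_k\|\le Ce_0$. Also,

$$\varphi_k-\varphi_{k+1}\asymp e_k-e_{k+1}\asymp\tau_k\|G_k\|. \tag{41}$$

Both $\tau_{k+1}/\tau_k$ and $\varphi_{k+1}/\varphi_k$ are $1+O(\tau_k)$, the latter by (38). In addition, $\Delta_{k+1}/\tau_{k+1}-\Delta_k/\tau_k=O(\tau_k)$. Therefore, for large $S$,

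$$\|G_{k+1}-G_k\|\le C\tau_k\|G_k\|. \tag{42}$$

In particular, $\|G_i-G_j\|\le C|t_i-t_j|$, and $\|G_i\|\asymp\|G_j\|$ whenever $|t_i-t_j|\le4$. Finally,

$$|\varphi_{k+1}-\varphi_k-G_k^T\Delta_k|=\frac{\|\Delta_k\|^2(\varphi_k-\varphi_{k+1})}{\varphi_k(\varphi_k+\varphi_{k+1})}\le\frac{C\tau_k^4}{e_k^3}\le C\tau_k^2. \tag{43}$$

*Verification of (36).* Let $i<j$. Suppose first that $t_j-t_i\le3$. For $l\in\{i,j\}$, (42) and (43) give

$$|\varphi_j-\varphi_i-G_l^T(x^j-x^i)|\le\sum_{k=i}^{j-1}\left(\|G_k-G_l\|\|\Delta_k\|+C\tau_k^2\right)\le C(t_j-t_i)^2.$$

By (40), both inequalities in (36) hold for this pair.

Suppose now that $t_j-t_i>3$, and choose $\gamma_q$ at rest at both times. Its values are $A(e_{i'})$ and $A(e_l)$, where $i'\le i<l\le j$ and $t_l\ge t_j-2>t_i+1$. By (39) and (41),

$$\sum_{k=i}^{l-1}\tau_k\|G_k\|\le C\|x^j-x^i\|^2.$$

Consider the terms of this sum that cover the first and the last unit of time. By (42), they bound $\|G_i\|$ and $\|G_j\|$, respectively, up to a constant. Also, $\varphi_l-\varphi_j\le C\|G_j\|$. Thus,

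$$\varphi_i-\varphi_j+\|G_i\|+\|G_j\|\le C\|x^j-x^i\|^2.$$

Since the points are bounded, (36) follows again.

We also prescribe the value zero and the gradient zero at every point whose distance from $\{x^k\}$ is at least $\sqrt{e_0}$. This preserves (36), because $\varphi_k\le Ce_0$ and $\|G_k\|\le Ce_0$. The extension $\varphi$ has a $C$-Lipschitz gradient. Consequently, $\|\nabla\varphi\|\le C\sqrt{e_0}$ and $|\varphi|\le Ce_0$ everywhere.

*The problem.* Take

$$\Omega=[-3,3]^{14},\qquad h=\varphi/\sqrt\alpha,\qquad f=-\lambda_{\max}h,\qquad\bar y^1=\lambda_{\max}.$$

Then $\alpha\Gamma\le Ce_0\le1/2$ for large $S$. Since $h(x^k)\to0$, the problem is feasible. Since $h(x^k)>0$, induction shows that (11) keeps $\bar y^k=\lambda_{\max}$ and that (6) maps $x^k$ to $x^k-\varphi_kG_k=x^{k+1}$.

The values $h(x^k)$ decrease, and $\rho_j\ge\sigma_k-S-W$ for $k-W\le j\le k$ and large $k$. Therefore, for both $y=y^{k+1}$ and $y=\hat y^k$,

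$$y-\lambda_{\max}\ge(1-o(1))\,\sigma_kh(x^k).$$

By (40),

$$\|\nabla f(x^k)+\nabla h(x^k)y\|\ge(1-o(1))\frac{\sigma_k\|\Delta_k\|}\alpha\ge\frac{1-o(1)}{2\alpha}.$$

The iterates are at distance at least 2 from the boundary of $\Omega$, so (37) follows. □

This sequence is a run of Algorithm 2.1 with $\bar\rho_k=\rho_k$, $\nu_k=\max\{\rho_k-\rho_{k+1},0\}$ and $\varepsilon_k\to0$. It has no infeasible limit point, and for small $\varepsilon_{\rm opt}$ all three statements of Theorem 2.1 fail. In particular, when all iterations are incomplete, the choice $\rho_k=k^a$ with $a>0$ guarantees the conclusion of Theorem 2.1 if and only if $a\le1/2$.

### 3.2 Abrupt decreases and arbitrary multipliers

In the next two examples, $\Omega=[-1,1]$, $h(x)=x$, $x^0=0$, $\alpha=1/2$, and every iteration uses (6). In both, $x^k\to0$ and (15) holds.

First, condition (10) cannot simply be deleted. Let $f(x)=-(\lambda_{\max}+1)x$ and $\bar y^1=\lambda_{\max}$. Take $\rho_k=\sqrt k$ for even $k$ and $\rho_k=2\sqrt k$ for odd $k$. The update (11) leaves the multiplier unchanged, and

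$$x^k=x^{k-1}/2+1/(2\rho_k).$$

Thus $\sqrt k\,x^k$ tends to $5/6$ along even indices and to $2/3$ along odd indices. The corresponding limits of the residual $|\rho_kx^k-1|$ are $1/6$ and $1/3$.

Second, averaging cannot be omitted from statement 3. Let $f=0$, $B=[-1,1]$, $\rho_k=\sqrt k$ and $\bar y^k=(-1)^k$. Then

$$x^k=x^{k-1}/2-(-1)^k/(2\rho_k).$$

So $(-1)^k\rho_kx^k\to-1/3$, and the residual $|y^{k+1}|$ tends to $2/3$.

## 4 Conclusions

Termination of the nonmonotone Augmented Lagrangian method does not require the subproblems to be solved. For problems with Lipschitz derivatives on a compact box, one projected gradient step satisfying (3) is enough whenever the solver fails. No constraint qualification or damping of the multiplier update is needed. Among penalty sequences that tend to infinity and decrease only gradually, $\sum\rho_k^{-2}=\infty$ is the exact condition for this guarantee.

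The results have some limits. With infinitely many incomplete iterations, the stopping test is proved to hold infinitely often, not at all late iterations. In the infeasible alternative, we do not assert the additional stationarity of the Lagrangian that [8] obtains at complete iterations. The abrupt reduction of the penalty parameter after incomplete iterations in Algorithm 2.3 of [8] is excluded by (10). Finally, the analysis assumes exact arithmetic, and the practical performance of the method has not been tested.
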